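# Exact Minimax Rates for Transport Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism that pays for data by an estimated divergence is only as accurate as its estimator. We determine the best possible accuracy for optimal transport costs in high dimension. For the squared 2-Wasserstein distance on $[0,1]^d$ with $d\ge5$, the minimax error from $n$ samples has order exactly $n^{-2/d}$. The best published lower bound is $(n\log n)^{-2/d}$. More generally, the rate is exactly $n^{-2/k}$ for every smooth cost whose mixed Hessian has constant rank $k\ge5$. It is exactly $n^{-\min\{p,2\}/d}$ for the cost $|x-y|^p$, whenever $p>0$, $d\ge3$ and $d>2\min\{p,2\}$. We also obtain the exact rate for variational $f$-divergences with Hölder critics of order at most one. In every case the plug-in estimator is optimal up to a constant, even if one of the two distributions is known.

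## 1 Introduction

A buyer of training data needs to know how far the samples she receives are from the distribution she wants. Wei et al. (2021) call the problem of paying for such data *sample elicitation*. Their mechanisms pay according to a divergence, estimated by maximizing an empirical objective over a class of critics. The estimation error becomes the slack in the incentive guarantee, and they close by asking whether fewer samples can suffice.

For $\beta$-Hölder critics, their analysis requires $d<2\beta$. High-dimensional data lie on the other side of this threshold, where the empirical maximum is strongly biased. One would hope to remove some of that bias. For entropy and total variation on large alphabets this is possible: the best estimator does as well with $n$ samples as the plug-in does with $n\log n$. For transport costs, the published upper and lower bounds leave room for exactly this gain.

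This paper shows that the gain does not exist.

| Score | Range | Minimax error |
|---|---|---|
| $W_2^2$ | $d\ge5$ | $n^{-2/d}$ |
| Smooth cost, mixed Hessian of constant rank $k$ | $k\ge5$ | $n^{-2/k}$ |
| $p$-th power cost, $\alpha=\min\{p,2\}$ | $d\ge3$, $d>2\alpha$ | $n^{-\alpha/d}$ |
| Variational $f$-divergence, $\beta$-Hölder critics | $d\ge3$, $\beta\le1$ | $n^{-\beta/d}$ |

The main work is the lower bound. Earlier constructions hide information independently in many small cells, and they lose a logarithm. We instead hide one symbol by secret sharing, hide each share in the same way, and repeat. We then arrange known atoms so that the transport problem decodes the whole hierarchy. The decoding errors are summable over the levels, as are the mass and volume that the decoder uses. The total loss is therefore a constant.

**Related work.** Variational estimation of $f$-divergences was developed by Nguyen et al. (2010) and underlies $f$-GAN (Nowozin et al., 2016). Birrell et al. (2022) study the divergences obtained by restricting the critic. The $n\log n$ phenomenon appears in Valiant and Valiant (2011), Wu and Yang (2016) and Jiao et al. (2018).

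The upper bounds for power costs are known. They are due to Dudley (1969), Chizat et al. (2020), Manole and Niles-Weed (2024) and Hundrieser et al. (2024). The last paper also shows that the smaller of the two ambient dimensions controls the rate. Our upper bound for smooth costs replaces that dimension by the rank of the mixed Hessian.

The closest lower bounds are as follows. Liang (2019) proves $n^{-1/d}\log\log n/\log n$ for $W_1$. Niles-Weed and Rigollet (2022) prove $(n\log n)^{-1/d}$ for $W_p$. Both pose the logarithmic gap as an open problem. Manole and Niles-Weed (2024) prove $(n\log n)^{-2/d}$ for smooth costs, and Kato and Wang (2026) treat $W_p$ with vanishing separation, again up to logarithms.

Our construction borrows three ideas. Averaging translated dipoles to represent a normed space by transport is the lifting of Godefroy and Kalton (2003). Iterating the secret sharing of Shamir (1979) down a tree appears in Mossel and Peres (2003). Thin wires in three dimensions realize arbitrary networks in the theory of composites (Camar-Eddine and Seppecher, 2002).

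**Notations.** We write $|\cdot|$ for the Euclidean norm, $\delta_x$ for a unit mass at $x$, and $\langle\theta,\varphi\rangle=\int\varphi\,d\theta$. The empirical distribution of $n$ samples from $P$ is $P_n$. The indicator vector of a set $U$ is $\mathbf 1_U$, and $e_\sigma=\mathbf 1_{\{\sigma\}}$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the dimension and the score. They never depend on $n$ or on the level of the construction.

## 2 Preliminary

### 2.1 Scoring samples

The designer sees $n$ independent samples from each of two distributions $P$ and $Q$. One is reported by an agent and the other is the reference. For a discrepancy $D$, she would like to pay $a-bD(P,Q)$, and instead pays $a-b\hat D$ for an estimator $\hat D$. The best accuracy she can guarantee is

$$
\epsilon^*_n(D)=\inf\Big\{\epsilon:\ \text{some }\hat D\text{ has }\sup_{P,Q}\Pr\big(|\hat D-D(P,Q)|>\epsilon\big)\le\tfrac14\Big\}.
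$$

We prove upper bounds in expectation and lower bounds for $\epsilon_n^*$. By Markov's inequality, each rate therefore holds both for $\epsilon_n^*$ and for the minimax expected absolute error.

### 2.2 Transport costs

Let $c$ be a continuous cost on a product $\mathcal X\times\mathcal Y$ of compact sets. The transport cost and its variational form are

$$
\mathcal T_c(P,Q)=\min_\pi\int c\,d\pi=\max_t\ \mathbb E_Q[t]+\mathbb E_P[t^c],
\qquad t^c(x)=\inf_y\{c(x,y)-t(y)\}.
$$

Here $\pi$ ranges over couplings of $P$ and $Q$. The same definition applies to two finite measures of equal mass. For $c=|x-y|^p$ we write $\mathcal T_p$, so $\mathcal T_p=W_p^p$ when $p\ge1$. Maximizing the empirical objective gives the plug-in estimator $\mathcal T_c(P_n,Q_n)$.

## 3 Estimation of Transport Costs: Exact Rates

### 3.1 Power costs

Here $P$ and $Q$ range over all distributions on $[0,1]^d$.

**Theorem 3.1.** *Let $p>0$, $\alpha=\min\{p,2\}$, $d\ge3$ and $d>2\alpha$. Then*

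$$\epsilon_n^*(\mathcal T_p)\asymp n^{-\alpha/d}.$$

*The plug-in estimator attains this rate. The lower bound holds even when $P$ is known.*

The proof is in Appendix A.1. It also gives the rate for the distance itself under a mild separation condition.

**Corollary 3.2.** *Let $1<p\le2$ and $d>2p$, and fix $\zeta>0$. Suppose that $n^{-1/d+\zeta}\le\Delta\le1/8$. Over pairs with $W_p(P,Q)\ge\Delta$, the minimax error for $W_p$ has order $\Delta^{1-p}n^{-p/d}$.*

See Appendix A.2.

### 3.2 Smooth costs

**Assumption 3.3 (Smooth Cost).** The sets $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$ are compact boxes with nonempty interior. The cost $c$ is $C^\infty$ on an open neighborhood $O$ of $\mathcal X\times\mathcal Y$.

**Theorem 3.4.** *Let Assumption 3.3 hold and let $k\ge5$.*

1. *If $\nabla^2_{xy}c$ has rank at least $k$ at some point of $\mathcal X\times\mathcal Y$, then $\epsilon_n^*(\mathcal T_c)\gtrsim n^{-2/k}$, even when $P$ is known.*
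2. *If $\nabla^2_{xy}c$ has rank $k$ throughout $O$, or if $k=\min\{d_1,d_2\}$, then the plug-in estimator has expected error $O(n^{-2/k})$, uniformly in $P$ and $Q$.*

Part 1 reduces the cost locally to a quadratic one. Part 2 factors the cost locally through $\mathbb R^k$. Appendix A.3 has the proof.

**Remark 3.5.** (1) One point of full rank determines the rate for a smooth cost. (2) On two disjoint boxes, $|x-y|$ has rank $d-1$. The exact rate for $W_1$ is then $n^{-2/(d-1)}$ for $d\ge6$, which improves the bound $n^{-2/d}$ of Manole and Niles-Weed (2024). (3) By symmetry, either distribution may be the known one. So a payment that tracks $W_2^2$ to accuracy $\epsilon$ needs order $\epsilon^{-d/2}$ elicited samples, however many reference samples the designer has.

## 4 Construction of the Hard Instance

All the lower bounds follow from one finite construction.

**Theorem 4.1.** *Let $d\ge3$ and $p>0$. There are constants $C,\gamma>0$ and $\rho\in(0,1]$ with the following property. For every large power of two $T$, there are numbers $V$ and $1\le w\le\exp(T^{3/2})$, a measure $\mu$, and random measures $\nu_0,\nu_1$ such that:*

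1. *All three measures are finitely supported in a fixed cube of volume $Cw$. They have the same mass, which is at most $Cw$.*
2. *Surely, $\mathcal T_p(\mu,\nu_0)\le V+\gamma w/2$ and $\mathcal T_p(\mu,\nu_1)\ge V+\gamma w$.*
3. *The laws of the Poisson processes with random intensities $\rho\nu_0$ and $\rho\nu_1$ are within $e^{-T^2}$ in total variation.*

The essential point is that $C$, $\gamma$ and $\rho$ do not depend on $T$. This section describes the construction and states four lemmas. The lemmas are proved in Appendix B and combined in Appendix A.4.

### 4.1 Codes

Levels are the integers $\ell\ge\ell_0=2^{j_0}$, where $j_0$ is a large constant. With $j=\lfloor\log_2\ell\rfloor$, put

$$R_\ell=4^j,\qquad L_\ell=32^j,\qquad q_\ell=\text{the least power of two that is at least }j^2.$$

The alphabet $\Sigma_\ell$ is the field with $q_\ell$ elements. Each level $\ell>\ell_0$ has a code $\mathcal C_\ell\subset\Sigma_{\ell-1}^{I_\ell}$, and each word $\omega$ has a label $\mathrm{lab}(\omega)\in\Sigma_\ell$.

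- If $\ell$ is not a power of two, then $\Sigma_\ell=\Sigma_{\ell-1}$. The words are the single symbols, and each is its own label. Put $\eta_\ell=0$.
- If $\ell$ is a power of two, the words are polynomials of degree at most 5, evaluated on $I_\ell=\Sigma_{\ell-1}$. The top two coefficients encode the label, through a fixed injection $\Sigma_\ell\to\Sigma_{\ell-1}^2$. The other four are arbitrary. Put $\eta_\ell=5/q_{\ell-1}$.

Distinct words agree in at most a fraction $\eta_\ell$ of the positions. When $\ell$ is a power of two, any three coordinates of a uniform word with a given label are independent and uniform.

We have $j^2\le|\mathcal C_\ell|=O(j^{12})$. Take $j_0$ so large that

$$|\mathcal C_\ell|\le2^j\qquad\text{and}\qquad\sum_{\ell>\ell_0}(\eta_\ell+4/R_\ell)\le\tfrac12. \tag{1}$$

### 4.2 Devices

A *level-$\ell$ device* is a finite directed graph with a nonnegative toll on each arc. It has distinguished vertices, called *pins*, indexed by $\Pi_\ell=\{0,\dots,R_\ell\}^{\Sigma_\ell}$. A level-$\ell_0$ device consists of its pins alone.

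Let $\ell>\ell_0$, and drop the subscript $\ell$ where it is clear. Define linear maps into $\mathbb Z^{\mathcal C}$ by

$$(A_iu)_\omega=u_{\omega_i}\quad(i\in I,\ u\in\mathbb Z^{\Sigma_{\ell-1}}),\qquad (Bv)_\omega=v_{\mathrm{lab}(\omega)}\quad(v\in\mathbb Z^{\Sigma_\ell}).$$

An *index* is a triple

$$(i,y,\xi)\in I\times\{0,\dots,LR-1\}^{\Sigma_\ell}\times\{0,\dots,L-1\}^{\mathcal C},$$

and its *offset* is $z=By+\xi$. The number $N_\ell$ of indices is a power of two, and $5j^3\le\log_2N_\ell=O(j^{13})$. Starting from $r_{\ell_0}=w_{\ell_0}=h_{\ell_0}=1$, define

$$r_\ell=L_\ell r_{\ell-1},\qquad w_\ell=N_\ell^dw_{\ell-1},\qquad h_\ell=N_\ell h_{\ell-1}/2.$$

These will be the unit of potential, the number of level-$\ell_0$ devices inside a level-$\ell$ device, and the length of an arc.

A *wire* is a pair of opposite arcs with toll zero. A *net* is a connected graph of wires. A level-$\ell$ device has three kinds of parts.

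- **Children.** These are $N_\ell^d$ disjoint level-$(\ell-1)$ devices, $N_\ell^{d-1}$ for each index.
- **Nets.** There is one net for each *site* $x\in\Lambda_\ell=\{0,\dots,3LR\}^{\mathcal C}$. The nets are disjoint and meet the children only in their pins. Pin $u$ of a child with index $(i,y,\xi)$ lies on the net of $z+A_iu$. Pin $v$ of the device itself lies on the net of $LBv$.
- **Connectors.** For each ordered pair of distinct sites, one arc goes from the net of $x$ to the net of $x'$. Its toll is $r_{\ell-1}\max_\omega(x'_\omega-x_\omega)_+$.

The arcs of the nets and the connectors are the *level-$\ell$ arcs*. Each has capacity $\kappa_\ell=2w_\ell/r_{\ell-1}$.

For $\sigma\in\Sigma_\ell$, define a signed measure on the pins by

$$m_\ell(\sigma)=\frac{w_\ell}{r_\ell}\,\mathbb E[\delta_{v+e_\sigma}-\delta_v],\qquad v\text{ uniform on }\{0,\dots,R_\ell-1\}^{\Sigma_\ell}.$$

To *program* a device with $\sigma$ is to generate a signed measure $\theta$ as follows. At level $\ell_0$, take $\theta=m_{\ell_0}(\sigma)$. At higher levels, draw a uniform word $\omega$ with label $\sigma$. Independently program each child of index $(i,y,\xi)$ with $\omega_i$, and add the resulting measures. Thus $\theta$ has total mass zero and lives on the level-$\ell_0$ pins.

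### 4.3 Properties

A *flow* $F$ assigns a nonnegative number to each arc. Its boundary is

$$\partial F=\sum_eF_e(\delta_{\mathrm{head}(e)}-\delta_{\mathrm{tail}(e)}).$$

A function $\varphi$ on the vertices is *admissible* if $\varphi(\mathrm{head}(e))-\varphi(\mathrm{tail}(e))\le\mathrm{toll}(e)$ for every arc. The first two lemmas hold for every outcome $\theta$ of programming a level-$\ell$ device with $\sigma$.

**Lemma 4.2 (Potential).** *There is an admissible $\varphi$ with $\langle\theta,\varphi\rangle=w_\ell$ that equals $r_\ell v_\sigma$ at pin $v$. On each constituent device of level $\ell'\le\ell$, its oscillation is at most $3R_{\ell'}r_{\ell'}$.*

**Lemma 4.3 (Flow).** *There is a flow $F$ within the capacities such that $\partial F=\theta-m_\ell(\sigma)$ and $\sum_eF_e\,\mathrm{toll}(e)\le w_\ell/2$.*

**Lemma 4.4 (Drawing).** *For $d\ge3$, the nets can be chosen and the devices drawn in $\mathbb R^d$ so that:*

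1. *A level-$\ell$ device lies in a cube of volume $O(w_\ell)$. It has $O(2^{d\ell})$ level-$\ell$ arcs, each a segment of length $h_\ell$.*
2. *For $\ell>\ell_0$, each pin of a level-$\ell$ device, and each pin of its children, is the tail of exactly one level-$\ell$ arc.*
3. *Let $x$ be the midpoint of a wire or any point of a connector. Let $v$ be a vertex other than the endpoints of that arc. If the smallest device containing both the arc and $v$ has level $\ell$, then $|x-v|\ge h_\ell/2+h_{\ell-1}$.*

Finally, suppose that each level-$\ell_0$ device emits an observation whose law depends only on its symbol, independently of the others. Call a device *$\tau$-concealing* if the laws $\mathcal L_\sigma$ of all its observations satisfy $\mathcal L_\sigma\ge(1-\tau)\mathcal L_*$ for a single probability law $\mathcal L_*$.

**Lemma 4.5 (Concealment).** *There is a constant $\tau_0>0$ with the following property. If the level-$\ell_0$ devices are $\tau_0$-concealing, then a level-$T$ device is $e^{-T^2}$-concealing for every power of two $T\ge\ell_0$.*

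## 5 Connection to $f$-GAN and Variational $f$-divergences

The construction also applies to the objective used in $f$-GAN and in the mechanisms of Wei et al. (2021). Let $f$ be convex with $f(1)=0$, let $f^\dagger$ be its Fenchel conjugate, and let $t_0\in\partial f(1)$.

**Assumption 5.1 (Regular Conjugate).** For some $M>0$, the function $f^\dagger$ is $C^2$ on $[t_0-M,t_0+M]$.

This holds for the KL, $\chi^2$, Hellinger and Jensen–Shannon divergences. Let $\Phi_\beta$ consist of the functions $t:[0,1]^d\to[t_0-M,t_0+M]$ with $|t(x)-t(y)|\le|x-y|^\beta$. Define

$$D_{f,\beta}(P,Q)=\sup_{t\in\Phi_\beta}\ \mathbb E_Q[t]-\mathbb E_P[f^\dagger(t)].$$

**Theorem 5.2.** *Under Assumption 5.1, if $0<\beta\le1$ and $d\ge3$, then $\epsilon_n^*(D_{f,\beta})\asymp n^{-\beta/d}$. Maximizing the empirical objective attains this rate.*

The proof is in Appendix A.5. The target here is the population value of the restricted objective. We do not assume that the unrestricted optimal critic lies in $\Phi_\beta$.

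## 6 Concluding Remarks

For the quadratic cost and the other scores treated here, no bias correction improves the worst-case rate of the plug-in estimator. For sample elicitation, this fixes how many samples a payment needs in order to track one of these scores. It does not limit truthful mechanisms that make no attempt to track a divergence.

The constants in our lower bounds are very small, and the hard distributions have atoms of very different masses. The results do not cover the critical dimension $d=2\alpha$, or the distance $W_p$ for $p>1$ without separation. For smooth costs whose rank varies and is never full, we prove only the lower bound.

## References

- Birrell, J., Dupuis, P., Katsoulakis, M., Pantazis, Y., and Rey-Bellet, L. (2022). $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR* 23.
- Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17.
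- Camar-Eddine, M. and Seppecher, P. (2002). Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* 12.
- Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
- Godefroy, G. and Kalton, N. (2003). Lipschitz-free Banach spaces. *Studia Math.* 159.
- Hundrieser, S., Staudt, T., and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60.
- Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory* 64.
- Kato, K. and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.
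- Liang, T. (2019). Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730.
- Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* 34.
- Mossel, E. and Peres, Y. (2003). Information flow on trees. *Ann. Appl. Probab.* 13.
- Nguyen, X., Wainwright, M., and Jordan, M. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory* 56.
- Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.
- Nowozin, S., Cseke, B., and Tomioka, R. (2016). $f$-GAN: training generative neural samplers using variational divergence minimization. *NeurIPS*.
- Shamir, A. (1979). How to share a secret. *Commun. ACM* 22.
- Valiant, G. and Valiant, P. (2011). Estimating the unseen. *STOC*.
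- Villani, C. (2003). *Topics in Optimal Transportation*. AMS.
- von Luxburg, U. and Bousquet, O. (2004). Distance-based classification with Lipschitz functions. *JMLR* 5.
- Wei, J., Fu, Z., Liu, Y., Li, X., Yang, Z., and Wang, Z. (2021). Sample elicitation. *AISTATS*. arXiv:1910.03155.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.

# Appendix

## A Proofs of Theorems

Let $\mathcal F_c=\{t^c:\|t\|_\infty\le2\|c\|_\infty\}$. The *entropy* of a function class at scale $\epsilon$ is the logarithm of its covering number in the supremum norm.

### A.1 Proof of Theorem 3.1

**Upper bound.** We recall the known argument. For $p\ge2$ the cost is $C^2$, so $\mathcal F_c$ has entropy $O(\epsilon^{-d/2})$ by Lemma C.1.

For $p<2$, put $s=\epsilon^{1/p}$. The cost $(|x-y|^2+s^2)^{p/2}$ is within $\epsilon$ of $c$, and its derivatives up to order two are $O(s^{p-2})$. By Lemma C.1, the entropy of $\mathcal F_c$ at scale $2\epsilon$ is $O((s^{p-2}/\epsilon)^{d/2})=O(\epsilon^{-d/p})$. In both cases Lemma C.2 gives the rate $n^{-\alpha/d}$.

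**Lower bound for $p\le2$.** Apply Theorem 4.1 with the least power of two $T$ such that $T^2\ge2\log n$. Then $w$ and the side $S=(Cw)^{1/d}$ of the cube are both $n^{o(1)}$. Put

$$J=\lfloor n/(Cw)\rfloor,\qquad\lambda=c_0n^{-1/d}.$$

Place $J$ copies of the cube, scaled by $\lambda$, on a grid in $[0,1/4]^d$. We call them *blocks*. Since $J(\lambda S)^d\le c_0^d$, a small constant $c_0$ lets us keep their mutual distances at least as large as their diameter.

Let $P$ put a copy of $\frac\rho{2n}\mu$ in each block. Under hypothesis $\sigma\in\{0,1\}$, let $Q$ put an independent copy of $\frac\rho{2n}\nu_\sigma$ in each block. The remaining mass is at least $1/2$. Both distributions put it at $o=(1,\dots,1)$.

By Lemma C.3, $\mathcal T_p(P,Q)$ is the sum of the costs of the blocks. Its possible values under the two hypotheses are therefore separated by at least

$$\frac\rho{2n}\cdot\lambda^p\cdot J\cdot\frac{\gamma w}2\ \gtrsim\ n^{-p/d}. \tag{2}$$

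A Poisson process of intensity $2nQ$ has intensity $\rho\nu_\sigma$ in each block. So its laws under the two hypotheses are within $Je^{-T^2}=o(1)$ in total variation. Except with probability $e^{-\Omega(n)}$, this process supplies $n$ independent samples from $Q$. Hence the two laws of $n$ samples are also within $o(1)$. Samples from $P$ carry no information, because $P$ is fixed.

An estimator whose error is less than half of (2) with probability $2/3$ would identify $\sigma$ with probability $2/3$. For large $n$ this is impossible.

**Lower bound for $p>2$.** Off the diagonal, $|x-y|^p$ is smooth and has an invertible mixed Hessian. Apply part 1 of Theorem 3.4 to two disjoint boxes. Its proof uses only the case $p=2$ above. ∎

### A.2 Proof of Corollary 3.2

The upper bound follows from Theorem 3.1 and the inequality $|a-b|\le b^{1-p}|a^p-b^p|$, valid for $a\ge0$ and $b>0$.

For the lower bound, use the instance of Appendix A.1, but move the remaining mass of $Q$ to $o-2\Delta e_1$. Lemma C.3 still applies, with these two points as one more set. They contribute between $(2\Delta)^p/2$ and $(2\Delta)^p$ to the cost, and the same amount under both hypotheses. The blocks contribute $O((\lambda S)^p)=o(\Delta^p)$. Thus $\Delta\le W_p\lesssim\Delta$, and the gap (2) gives a gap of order $\Delta^{1-p}n^{-p/d}$ in $W_p$. ∎

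### A.3 Proof of Theorem 3.4

**Part 1.** The rank is at least $k$ at some interior point, which we take to be the origin. Restrict $x$ and $y$ to $k$ coordinates each, chosen so that the mixed Hessian is invertible.

Adding a bounded function of $x$ alone, or of $y$ alone, changes $\mathcal T_c$ by an expectation under $P$ or $Q$. Such an expectation can be estimated with error $O(n^{-1/2})=o(n^{-2/k})$ in mean. These changes therefore do not affect the lower bound.

After adding a quadratic in $x$, we may assume that $c$ is strongly convex in $x$ near the origin and that $\nabla_xc(0,0)=0$. Let $X(y)$ be the local minimizer of $c(\cdot,y)$. Its derivative $-(\nabla^2_{xx}c)^{-1}\nabla^2_{xy}c$ is invertible, so we may use $X(y)$ as the coordinate in place of $y$. Subtract the minimum value, which is a function of $y$. On a small fixed cube, the resulting cost satisfies

$$\tilde c(x,y)\asymp|x-y|^2,\qquad\tilde c(x,y)=|H(y)(x-y)|^2+O(|x-y|^3),$$

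where $H$ is smooth and uniformly positive definite.

Repeat Appendix A.1 in this cube, with dimension $k$ and $p=2$. At the grid point $a$, place the block by the map $z\mapsto a+\lambda H(a)^{-1}z$. Put the remaining mass at a spare grid point. If the grid spacing is a large constant times $\lambda S$, then Lemma C.3 applies.

Within a block, $\tilde c=\lambda^2|z-z'|^2+O((\lambda S)^3)$. Since $S=n^{o(1)}$, the error term is $o(\lambda^2)$. The gap (2) therefore persists.

**Part 2.** By Lemma C.2, it suffices to show that $\mathcal F_c$ has entropy $O(\epsilon^{-k/2})$. If $k=\min\{d_1,d_2\}$, this is Lemma C.1, after exchanging $x$ and $y$ if necessary. For constant rank we use the following lemma, proved in Appendix B.5.

**Lemma A.1.** *Suppose that $\nabla^2_{xy}c$ has constant rank $k$. Near each point there are smooth functions $a,b$ and a closed ball $Z\subset\mathbb R^k$ such that*

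$$c(x,y)=\min_{z\in Z}\{a(x,z)+b(z,y)\}.$$

Cover $\mathcal X$ and $\mathcal Y$ by finitely many compact subsets $U_i$ and $V_j$, so small that the lemma applies on each $U_i\times V_j$. For $x\in U_i$,

$$t^c(x)=\min_j\min_{z\in Z_{ij}}\{a_{ij}(x,z)+\psi_{ij}(z)\},\qquad\psi_{ij}(z)=\inf_{y\in V_j}\{b_{ij}(z,y)-t(y)\}.$$

By Lemma C.1, each $\psi_{ij}$ ranges over a class of entropy $O(\epsilon^{-k/2})$. Changing every $\psi_{ij}$ by at most $\epsilon$ changes $t^c$ by at most $\epsilon$. The entropy bound follows. ∎

### A.4 Proof of Theorem 4.1

**The measures.** Draw a level-$T$ device by Lemma 4.4 and put $w=w_T$. Then $\log w=O(T\log^{13}T)$, which is at most $T^{3/2}$ for large $T$. Define

$$\Gamma_\ell=(h_\ell/2+h_{\ell-1})^p-(h_\ell/2)^p,\qquad\gamma=\inf_{\ell>\ell_0}\frac{\Gamma_\ell}{3R_\ell r_\ell}.$$

We have $h_\ell^p/N_\ell\lesssim\Gamma_\ell\le h_\ell^p$. Each level adds at least $5j^3-1$ to $\log_2h_\ell$, and only $5j$ to $\log_2r_\ell$. Also $\log(N_\ell R_\ell)=O(\log^{13}\ell)$. So the ratio tends to infinity, and $\gamma>0$.

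A level-$\ell$ arc has toll at most $3R_\ell r_\ell$, so $\gamma\,\mathrm{toll}(e)\le h_\ell^p$. By continuity, there is a point $x_e$ between its tail and its midpoint such that

$$|x_e-\mathrm{head}(e)|^p-|x_e-\mathrm{tail}(e)|^p=\gamma\,\mathrm{toll}(e). \tag{3}$$

For a wire, $x_e$ is the midpoint. Let $\kappa_e$ be the capacity of $e$. Program the device with $\sigma\in\{0,1\}\subset\Sigma_T$, and set

$$\mu=\sum_e\kappa_e\delta_{x_e},\qquad\nu_\sigma=\sum_e\kappa_e\delta_{\mathrm{tail}(e)}+\theta-m_T(0),\qquad V=\sum_e\kappa_e|x_e-\mathrm{tail}(e)|^p.$$

The atoms of $\theta$ have absolute mass at most $1\le\kappa_{\ell_0+1}$. Those of $m_T(0)$ have absolute mass at most $\kappa_T$. Hence $\nu_\sigma\ge0$, by part 2 of Lemma 4.4.

**Mass.** There are $w/w_\ell$ devices of level $\ell$. The common mass of the measures is therefore

$$\sum_e\kappa_e\lesssim\sum_\ell\frac w{w_\ell}\,2^{d\ell}\,\frac{w_\ell}{r_{\ell-1}}\lesssim w,$$

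because $r_\ell$ grows faster than any exponential.

**Cost when $\sigma=0$.** Take the flow of Lemma 4.3. From $x_e$, send mass $F_e$ to the head of $e$ and mass $\kappa_e-F_e$ to its tail. This couples $\mu$ and $\nu_0$. By (3), it costs at most $V+\gamma w/2$.

**Cost when $\sigma=1$.** Take $\varphi$ from Lemma 4.2. We claim that for every arc $e$ and every vertex $v$,

$$|x_e-v|^p\ge|x_e-\mathrm{tail}(e)|^p+\gamma\big(\varphi(v)-\varphi(\mathrm{tail}(e))\big). \tag{4}$$

If $v$ is an endpoint of $e$, this follows from (3) and admissibility. Otherwise, let $\ell$ be the level of the smallest device containing both $e$ and $v$. Since $|x_e-\mathrm{tail}(e)|\le h_\ell/2$, Lemma 4.4 gives

$$|x_e-v|^p-|x_e-\mathrm{tail}(e)|^p\ge\Gamma_\ell\ge3\gamma R_\ell r_\ell.$$

The oscillation bound of Lemma 4.2 now gives (4).

Integrating (4) against any coupling yields

$$\mathcal T_p(\mu,\nu_1)\ge V+\gamma\langle\theta-m_T(0),\varphi\rangle=V+\gamma w.$$

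Here $\langle m_T(0),\varphi\rangle=0$, because the value of $\varphi$ at a top-level pin $v$ depends only on $v_1$.

**Total variation.** Only the Poisson counts at the level-$\ell_0$ pins depend on the programming. The pins of one level-$\ell_0$ device have total mass $M_0=|\Pi_{\ell_0}|\kappa_{\ell_0+1}$, whatever its symbol. They receive no points with probability at least $1-\rho M_0$. So that device is $\rho M_0$-concealing. Take $\rho=\min\{1,\tau_0/M_0\}$ and apply Lemma 4.5. ∎

### A.5 Proof of Theorem 5.2

The class $\Phi_\beta$ has entropy $O(\epsilon^{-d/\beta})$, and $f^\dagger$ is Lipschitz on the range of its members. The first part of Lemma C.2 gives the upper bound.

For the lower bound, note that $f^\dagger(u)\ge u$, with equality at $t_0$. Hence

$$u\le f^\dagger(u)\le u+C'(u-t_0)^2\qquad\text{for }|u-t_0|\le M.$$

Since $|x-y|^\beta$ is a metric, Kantorovich–Rubinstein duality gives $D_{f,\beta}\le\mathcal T_\beta$.

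Use the instance of Appendix A.1 with $p=\beta$, and let $s=n^{-1/d+o(1)}$ be the diameter of a block. On each block choose an optimal dual function with values in $[0,s^\beta]$, and give $o$ the value zero. Distinct blocks are at least $s$ apart, so together these functions satisfy the Hölder condition. Extend them to a function $\psi:[0,1]^d\to[0,s^\beta]$ with the same Hölder constant.

For large $n$, the critic $t_0+\psi$ lies in $\Phi_\beta$. It shows that $D_{f,\beta}\ge\mathcal T_\beta-C's^{2\beta}$. Since $s^{2\beta}=o(n^{-\beta/d})$, the gap (2) carries over to $D_{f,\beta}$. ∎

## B Lemmas and Proofs

### B.1 Proof of Lemma 4.2

We use induction, and also prove that $0\le\varphi\le3R_\ell r_\ell$. At level $\ell_0$, take $\varphi(v)=v_\sigma$.

At level $\ell$, let $\omega$ be the word that was drawn. Give the net of site $x$ the value $r_{\ell-1}x_\omega$. This respects every level-$\ell$ toll, and it gives pin $v$ the value $r_{\ell-1}(LBv)_\omega=r_\ell v_\sigma$.

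On a child with offset $z$, use the child's own function plus $r_{\ell-1}z_\omega$. At its pin $u$ this equals

$$r_{\ell-1}(u_{\omega_i}+z_\omega)=r_{\ell-1}(z+A_iu)_\omega,$$

so the two definitions agree.

The values on the nets lie in $[0,3R_\ell r_\ell]$. The values on the children are nonnegative and at most $2R_\ell r_\ell+3R_{\ell-1}r_{\ell-1}\le3R_\ell r_\ell$. Each child's measure has total mass zero, so the added constants do not affect the pairing. Hence $\langle\theta,\varphi\rangle=N_\ell^dw_{\ell-1}=w_\ell$. ∎

### B.2 Proof of Lemma 4.3

At level $\ell_0$ the zero flow works. At level $\ell$, let $\omega$ be the word that was drawn, and put

$$\chi=\sum_{\text{children}}m_{\ell-1}(\omega_i)-m_\ell(\sigma).$$

We find a flow on the level-$\ell$ arcs with boundary $\chi$ and total toll at most $(\eta_\ell+4/R)w_\ell$. Adding it to the children's flows and using (1) then completes the induction.

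By linear programming duality, such a flow exists if

$$\langle\chi,\varphi\rangle\le(\eta_\ell+4/R)w_\ell \tag{5}$$

for every $\varphi$ that is admissible on the level-$\ell$ arcs. Tolls are nonnegative, so we may remove all cycles from the flow. Each arc then carries at most the mass of the positive part of $\chi$. This is at most $w_\ell/r_{\ell-1}+w_\ell/r_\ell\le\kappa_\ell$, so the capacities are respected.

It remains to prove (5). An admissible $\varphi$ is constant on each net. Write its value at site $x$ as $r_{\ell-1}\psi(x)$. The connectors give

$$0\le\psi(x+u)-\psi(x)\le\|u\|_\infty\qquad\text{for }u\ge0. \tag{6}$$

Every point at which we evaluate $\psi$ below is a site.

**Step 1: average increments are almost additive.** Let $z=By+\xi$ be the offset of a uniform index, and let $K=|\mathcal C|$. For $U\subset\mathcal C$, define

$$G(U)=\mathbb E[\psi(z+\mathbf 1_U)-\psi(z)],\qquad g(U)=\sum_{\omega'\in U}G(\{\omega'\}).$$

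By (6), the integrand lies in $[0,1]$, and $g$ is a nonnegative measure on $\mathcal C$.

For an integer vector $u$, the laws of $\xi$ and $\xi+u$ are within $\|u\|_1/L$ in total variation. So replacing $z$ by $z+u$ changes $G(U)$ by at most $\|u\|_1/L$. Adding the elements of $U$ one at a time gives

$$|G(U)-g(U)|\le K^2/L. \tag{7}$$

In particular, $g(\mathcal C)\le1+K^2/L$.

**Step 2: the children.** Put $U_i=\{\omega':\omega'_i=\omega_i\}$, so that $A_ie_{\omega_i}=\mathbf 1_{U_i}$. The children contribute

$$w_\ell\,\mathbb E\big[\psi(z+A_iu+\mathbf 1_{U_i})-\psi(z+A_iu)\big]$$

to $\langle\chi,\varphi\rangle$. Here $i$, $z$ and $u$ are independent, and $u$ is uniform on $\{0,\dots,R_{\ell-1}-1\}^{\Sigma_{\ell-1}}$. Since $\|A_iu\|_1\le KR$, the expectation is at most $\mathbb E_i\,g(U_i)+(KR+K^2)/L$.

Let $U_*$ be the set of words with label $\sigma$. It contains $\omega$. Every word other than $\omega$ lies in at most a fraction $\eta_\ell$ of the sets $U_i$. Therefore

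$$\mathbb E_i\,g(U_i)\le g(\{\omega\})+\eta_\ell\,g(\mathcal C)\le g(U_*)+\eta_\ell+K^2/L.$$

Since $K\le2^j$, we have $(KR+3K^2)/L\le2/R$. Using (7) once more, the children contribute at most

$$w_\ell\big(G(U_*)+\eta_\ell+2/R\big). \tag{8}$$

**Step 3: the pins of the device.** Note that $Be_\sigma=\mathbf 1_{U_*}$. Write $y^-$ and $v^-$ for $y$ and $v$ with coordinate $\sigma$ set to zero. The averages over that coordinate telescope:

$$
\begin{aligned}
G(U_*)&=\frac1{LR}\,\mathbb E\big[\psi(By^-+\xi+LR\,\mathbf 1_{U_*})-\psi(By^-+\xi)\big],\\
\frac{\langle m_\ell(\sigma),\varphi\rangle}{w_\ell}&=\frac1{LR}\,\mathbb E\big[\psi(LBv^-+LR\,\mathbf 1_{U_*})-\psi(LBv^-)\big].
\end{aligned}
$$

Couple the two lines by $v=\lfloor y/L\rfloor$. Every coordinate of $By^-+\xi-LBv^-$ then lies in $[0,2L]$. By (6),

$$G(U_*)\le\langle m_\ell(\sigma),\varphi\rangle/w_\ell+2/R.$$

Together with (8), this proves (5). ∎

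### B.3 Proof of Lemma 4.4

We lay out the device like a multilayer circuit board. At level $\ell$, use $h_\ell$ as the unit of length. Call the first coordinate the *height* and the others *horizontal*.

The numbers $N_\ell$, $|\Pi_\ell|$ and $|\Lambda_\ell|$ are $\exp(O(\log^{13}\ell))$. For large $j_0$, each fixed product of them used below is at most $2^{\ell/2}$. We maintain three invariants.

- The device lies in $[0,s_\ell]^d$, where $s_\ell\ge2^\ell$.
- Its pins are at $(0,0,iN_{\ell+1},0,\dots,0)$, for $0\le i<|\Pi_\ell|$.
- All its other vertices have height at least 1.

Start with $s_{\ell_0}=2^{\ell_0}$.

**Children.** Let $b$ be the least even integer above $|\Lambda_\ell|+N_\ell^d|\Pi_{\ell-1}|$. Put

$$a=2\lceil s_{\ell-1}/N_\ell\rceil+b,\qquad s_\ell=N_\ell a.$$

Place the lower corners of the children at $(b,\dots,b)+a\{0,\dots,N_\ell-1\}^d$. In the present units a child has side $2s_{\ell-1}/N_\ell\le a-b$. Its pins lie on its bottom face and have even integer coordinates. The heights $ia+1,\dots,ia+b-1$ form the *corridor* below layer $i$.

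**Plates.** A *plate* is the grid graph on all integer points of $[0,s_\ell]^d$ at one height. Give each site a plate in the lowest corridor. Give each pin of a child a plate in the corridor just below that child. By the choice of $b$, all the plates can have different heights.

**Vias.** A *via* is a vertical lattice path. Add four kinds.

1. Join each pin of a child straight down to its plate.
2. Join that plate to the plate of the site to which the pin belongs.
3. Join each pin of the device straight up to the plate of its site.
4. For each ordered pair of distinct sites, join the plate of the first to the plate of the second. The last edge of this path is the connector.

Give the vias of kinds 2 and 4 distinct horizontal positions $(2,2i,0,\dots,0)$. The vias of kinds 2, 3 and 4 have second coordinate at most 2, so they miss the children. Two vias of kind 1 at the same horizontal position lie in different corridors. Thus all the vias are disjoint.

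Wherever an interior vertex of a via lies on a plate, delete that vertex from the plate. Make every remaining edge of the plates and vias a wire, except for the connectors.

Each plate stays connected. Indeed, a deleted vertex has only even horizontal coordinates. The points with at least one odd horizontal coordinate form a connected set, because $d-1\ge2$. Every other point of the plate is adjacent to this set. The wires therefore form exactly one net for each site, with the required pins and connectors. The invariants and part 2 of the lemma hold by construction.

**Size.** We have $2s_{\ell-1}\le s_\ell\le2s_{\ell-1}+N_\ell(b+2)$. Dividing by $2^\ell$ and summing shows that $s_\ell\asymp2^\ell$. So there are $O(2^{d\ell})$ level-$\ell$ arcs. Since $h_\ell=2^{\ell_0-\ell}w_\ell^{1/d}$, the volume $(s_\ell h_\ell)^d$ is $O(w_\ell)$.

**Separation.** Let $x$, $v$ and $\ell$ be as in part 3. Note that $h_{\ell-1}\le h_\ell/2$, so a distance of at least $h_\ell$ is enough.

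First suppose that the arc belongs to a child. Then $v$ is not a vertex of that child. So $v$ is at least $h_\ell$ from the child's cube, and hence from $x$.

Now suppose that the arc has level $\ell$. If $v$ is a point of the level-$\ell$ lattice, then $|x-v|\ge h_\ell$. Otherwise $v$ lies in a child, at least $h_{\ell-1}$ above its bottom face. The arc is at least $h_\ell$ from that child's cube, unless it is the top edge of a via of kind 1 just below the cube. In that case $x$ is $h_\ell/2$ below the bottom face, so $|x-v|\ge h_\ell/2+h_{\ell-1}$. ∎

### B.4 Proof of Lemma 4.5

Suppose that the children are $\tau$-concealing. We can generate their observations as follows. Declare each child *exposed* with probability $\tau$, independently of everything else. An unexposed child draws from $\mathcal L_*$. An exposed child draws from the residual law for its symbol.

With probability at least $1-N_\ell^d\tau$, no child is exposed. So the device is $N_\ell^d\tau$-concealing.

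If $\ell$ is a power of two, consider the event that at most three children are exposed. Its probability does not depend on $\sigma$ and is at least $1-(N_\ell^d\tau)^4$. On this event the observations involve at most three coordinates of the word, so their conditional law does not depend on $\sigma$. The device is therefore $(N_\ell^d\tau)^4$-concealing.

Let $e^{-E_j}$ be the resulting bound at level $2^j$. Then

$$E_j=4\Big(E_{j-1}-d\sum_{2^{j-1}<\ell\le2^j}\log N_\ell\Big)\ge4E_{j-1}-C'2^jj^{13}.$$

Hence

$$\frac{E_j}{4^j}\ge\frac{\log(1/\tau_0)}{4^{j_0}}-C'\sum_{i>j_0}2^{-i}i^{13}.$$

The right side is at least 1 when $\tau_0$ is a small enough constant. ∎

### B.5 Proof of Lemma A.1

We work near a point $(x_0,y_0)$. Split the coordinates as $x=(x',x'')$, with $x'\in\mathbb R^k$, so that $\nabla^2_{x'y}c$ has rank $k$. Subtracting a multiple of $|x|^2$, which can be absorbed into $a$, we may assume that $\nabla^2_{x'x'}c$ is negative definite. Put

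$$c_0(x',y)=c((x',x_0''),y),\qquad z_0=\nabla_{x'}c_0(x_0',y_0).$$

For $(z,y)$ near $(z_0,y_0)$, let $\xi=\xi(z,y)$ solve $\nabla_{x'}c_0(\xi,y)=z$. Define $b(z,y)=c_0(\xi,y)-z\cdot\xi$. Then

$$\nabla_zb=-\xi,\qquad\nabla_yb=\nabla_yc_0(\xi,y),\qquad\nabla^2_{zz}b\succ0.$$

The map $(x,y)\mapsto(\nabla_yc(x,y),y)$ has constant rank $k+d_2$, so its image is locally a manifold of that dimension. Its restriction to the slice $x''=x_0''$ is a local diffeomorphism onto this manifold. Hence there is a smooth $u(x,y)\in\mathbb R^k$ with

$$\nabla_yc_0(u(x,y),y)=\nabla_yc(x,y),\qquad u(x_0,y)=x_0'.$$

Put $\zeta(x,y)=\nabla_{x'}c_0(u(x,y),y)$, so that $\xi(\zeta,y)=u$. Since $\zeta(x_0,y)=\nabla_{x'}c(x_0,y)$, the map $(x,y)\mapsto(x,\zeta)$ is a submersion near $(x_0,y_0)$.

The function $c(x,y)-b(\zeta(x,y),y)$ has $y$-differential $u\cdot d_y\zeta$. It is therefore locally constant on the fibers of this submersion. So it equals $a(x,\zeta)$ for a smooth function $a$, and

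$$\nabla_za(x,\zeta)=u=-\nabla_zb(\zeta,y).$$

Thus $\zeta(x,y)$ is a critical point of $z\mapsto a(x,z)+b(z,y)$, with critical value $c(x,y)$.

Finally, $\nabla_za(x_0,z)=x_0'$ is constant in $z$. So $\nabla^2_{zz}(a+b)$ is positive definite near $(x_0,z_0,y_0)$. On a small ball $Z$ around $z_0$, the critical point is the minimizer for all $(x,y)$ close enough to $(x_0,y_0)$. ∎

## C Auxiliary Results

**Lemma C.1 (Bronshtein, 1976).** *Let $Z\subset\mathbb R^k$ be compact and convex. Consider all infima of families of $C^2$ functions on $Z$ whose derivatives of orders 0, 1 and 2 are bounded by $A$. For $\epsilon\le A$, this class has entropy $O((A/\epsilon)^{k/2})$.*

*Proof.* Subtract $C'A|z|^2$ for a suitable constant $C'$. The functions become concave, with supremum norm and Lipschitz constant $O(A)$. Bronshtein's theorem gives the stated entropy for that class. ∎

**Lemma C.2.** *Let $s>2$.*

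1. *If a uniformly bounded class $\mathcal F$ has entropy $O(\epsilon^{-s})$, then $\mathbb E\sup_{\varphi\in\mathcal F}|\langle P_n-P,\varphi\rangle|=O(n^{-1/s})$, uniformly in $P$.*
2. *If $\mathcal F_c$ has entropy $O(\epsilon^{-s})$, then $\mathbb E|\mathcal T_c(P_n,Q_n)-\mathcal T_c(P,Q)|=O(n^{-1/s})$, uniformly in $P$ and $Q$.*

*Proof.* The chaining inequality (von Luxburg and Bousquet, 2004) bounds the first expectation by a constant times $u+n^{-1/2}\int_u^\infty\epsilon^{-s/2}d\epsilon$, for any $u>0$. Take $u=n^{-1/s}$.

The second part follows Hundrieser et al. (2024). By Kantorovich duality (Villani, 2003),

$$\mathcal T_c(P,Q)=\max_{\varphi\in\mathcal F_c}\ \mathbb E_P[\varphi]+\mathbb E_Q[\bar\varphi],\qquad\bar\varphi(y)=\inf_x\{c(x,y)-\varphi(x)\}.$$

The map $\varphi\mapsto\bar\varphi$ does not increase supremum distances, so both classes have entropy $O(\epsilon^{-s})$. Apply the first part to each. ∎

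**Lemma C.3.** *Let $P$ and $Q$ be supported on a finite union of disjoint finite sets $U_i$, with $P(U_i)=Q(U_i)$ for each $i$. Suppose that $c(x,y)\ge\max_{U_i\times U_i}c$ whenever $x\in U_i$ and $y\in U_j$ with $j\ne i$. Then $\mathcal T_c(P,Q)=\sum_i\mathcal T_c(P|_{U_i},Q|_{U_i})$.*

*Proof.* In any coupling, the mass that leaves $U_i$ equals the mass that enters it. For every $i$, redirect the leaving mass to the points of $U_i$ that received the entering mass. This preserves the marginals and does not increase the cost. ∎
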